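# Graph Contrastive Learning Has a Critical Dropout Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph contrastive learning (GCL) often classifies nodes better under strong augmentation, although strong augmentation makes positive pairs harder to align. How strong must it be, and what goes wrong when it is weaker? We answer both questions for the InfoNCE loss on sparse contextual block models, over all permutation-equivariant encoders. There is an explicit critical edge-dropout rate $p^*$. For $p\ge p^*$ we compute the optimal loss, and every encoder that approaches it classifies almost all nodes from one label per class. For $p<p^*$ the loss can be driven to zero by encoders from which no classifier beats guessing. The threshold is a tree-counting constant and does not depend on homophily or on the number of negative samples. For two classes without features, $p^*\approx0.579$. When degrees grow polynomially, no fixed dropout rate is enough.

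## 1 Introduction

GCL draws two views of a graph by dropping edges and masking features. It then trains an encoder to recognise each node across the views (Zhu et al., 2020). The objective concerns the identity of a node, but the embedding is used to predict its class.

Guarantees connecting the two tasks usually assume that positive samples are independent given the class (Arora et al., 2019), or that augmentations of different samples overlap (HaoChen et al., 2021; Wang et al., 2022). Saunshi et al. (2022) found overlap to be rare, and showed that without it a minimizer of the loss can be useless. Later guarantees impose conditions on the function class (HaoChen & Ma, 2023; Parulekar et al., 2023) or carry an extra term that depends on the learned encoder (Wang et al., 2026).

On graphs, Liu, Tang and Liu (2024) observed that stronger dropout worsens alignment and yet improves accuracy, mainly by moving classes apart. They proposed that perfect alignment may be poisonous, and asked why the magnitude of augmentation matters so much. Their generalization theorem is a lower bound on the downstream loss that decreases as alignment worsens. It does not show that any magnitude succeeds, and it does not locate a magnitude that fails.

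We find the exact boundary in a standard random graph model, with no restriction on the depth, dimension or running time of the encoder. Equivariance turns out to be restrictive enough. The only features of a node that an embedding can carry across views are its class, its own attributes, and signed counts of small trees around it. Under weak dropout the tree counts identify the node, so the loss has no need of the class. Under strong dropout they do not, so discarding the class costs loss.

Our contributions are the following.

1. We prove a sharp threshold for InfoNCE to control downstream error, and compute the optimal loss on both sides and at the critical point (Theorem 2.4).
2. At any fixed temperature, we show that very weak dropout makes every near-minimizer almost perfectly aligned and merges its class centres. Very strong dropout keeps the centres apart (Theorem 2.5).
3. We quantify the trade-off between edge dropout and feature masking, and treat denser graphs and training on the observed graph (Section 3).

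Tree counts come from the theory of graph matching. Appendix B describes what we take from it.

## 2 Augmentation and Downstream Performance

### 2.1 Preliminaries

The $n$ nodes are split into $K\ge2$ classes $V_a$ with $|V_a|/n\to\pi_a>0$. We write $y_v$ for the class of $v$. In the graph $G$, nodes of classes $a,b$ are joined with probability $dB_{ab}/n$, where $B$ is a fixed symmetric matrix with positive entries. Each node has $F\ge0$ binary features, with $F$ fixed and $\Pr(x_{v,k}=1)=\beta_{y_vk}\in(0,1)$. All edges and feature entries are independent. Except in Theorem 3.2, $d\to\infty$ (arbitrarily slowly) and $d=n^{o(1)}$.

A *view* deletes each edge with probability $p\in(0,1)$ and sets each feature entry to zero with probability $p_f\in(0,1)$, independently. Put $q=1-p$ and $r=1-p_f$. The views $G^1,G^2$ are independent given $G$.

**Assumption 2.1 (Identifiable classes).** The $K$ vectors $\sum_bB_{ab}\pi_b\,(1,\beta_{b1},\dots,\beta_{bF})$ are distinct.

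This ensures that the class of a node can be read from a view, so any failure is due to the objective.

An *encoder* assigns to a view and a node a unit vector $f(G^t,v)$ that does not depend on how the nodes are numbered. The encoder and its dimension may depend on $n$ and on the model parameters. It is *local* if it depends only on the ball of some fixed radius around $v$.

Draw $u,v_1,\dots,v_M$ independently and uniformly, and set $v_0=u$. The InfoNCE loss (van den Oord et al., 2018) is
$$\mathcal L(f)=\mathbb E\Big[-\log\frac{e^{s_0}}{\sum_{j=0}^Me^{s_j}}\Big],\qquad s_j=\frac{f(G^1,u)^\top f(G^2,v_j)}{\tau}.$$
The temperature $\tau>0$ and the number of negatives $M\ge1$ are fixed as $n\to\infty$.

**Definition 2.2 (Downstream performance).** Draw one uniform node $w_a$ from each class. $\mathrm{Err}(f)$ is the probability that the linear rule $\arg\max_af(G^1,u)^\top f(G^2,w_a)$ misses $y_u$, with ties counted as errors. Also let
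$$\mathrm{Acc}(f)=\mathbb E\max_g\tfrac1n\#\{v:g(f(G^1,v))=y_v\},$$
where $g$ is any map, chosen after seeing all labels.

We prove success for the weak classifier in $\mathrm{Err}$ and failure for the unrestricted one in $\mathrm{Acc}$.

### 2.2 How Strong Must Augmentation Be

The two masked copies of a feature entry have correlation $\sigma_{ak}=r(1-\beta_{ak})/(1-r\beta_{ak})$.

**Definition 2.3 (Critical rate).** A *colour* is a pair $(a,I)$ with $a\in[K]$ and $I\subseteq[F]$. Its weight is $\sigma_{(a,I)}=\prod_{k\in I}\sigma_{ak}$. Let $\mathcal T$ be the set of finite rooted trees with coloured vertices, up to isomorphism. Put
$$\rho_T=\prod_{w\in T}q\,\sigma_{\mathrm{colour}(w)},\qquad W(p)=\sum_{T\in\mathcal T}\rho_T^2,\qquad p^*=\min\{p:W(p)<\infty\}.$$

Proposition 3.1 shows that the minimum exists and lies in $(1/2,1)$.

The optimal loss is described by a Gaussian model. A *summary* is a triple $O=(y,x,(Z_T)_{T\in\mathcal T})$. Here $y\sim\pi$, $x$ is the masked feature vector of a class-$y$ node, and the $Z_T$ are standard normals, independent of each other and of $(y,x)$. In a *positive pair* $(O,O')$ the classes agree, $x$ and $x'$ are two maskings of one vector, and the pairs $(Z_T,Z'_T)$ are independent Gaussian pairs with correlation $\rho_T$.

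When $W(p)<\infty$, a positive pair has the following density with respect to an independent pair:
$$\Lambda(O,O')=\frac{\mathbf 1\{y=y'\}}{\pi_y}\,\lambda_y(x,x')\prod_{T}m_{\rho_T}(Z_T,Z'_T).\tag{1}$$
Here $\lambda_y>0$ is the corresponding density of the features, and
$$m_\rho(z,z')=(1-\rho^2)^{-1/2}\exp\frac{2\rho zz'-\rho^2(z^2+z'^2)}{2(1-\rho^2)}.$$
For independent summaries $O,O_0,\dots,O_M$, write $\Lambda_j=\Lambda(O,O_j)$ and define
$$\mathcal L^*=\mathbb E\Big[\Lambda_0\log\frac{\Lambda_0+\dots+\Lambda_M}{\Lambda_0}\Big].$$

**Theorem 2.4 (Sharp threshold).** Let Assumption 2.1 hold.

**(i) Strong augmentation.** Let $p\ge p^*$ and $0<\gamma<p$. Then $\mathcal L^*>0$. There is a constant $C=C(\gamma,p,p_f,\pi,\beta)$ such that, for all fixed $\tau$ and $M$, uniformly over all encoders,
$$\mathcal L(f)\ge\mathcal L^*-o(1),\qquad \mathrm{Err}(f)\le C\,(\mathcal L(f)-\mathcal L^*)_+^{\gamma}+o(1).\tag{2}$$
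For every $\varepsilon>0$ and all small enough $\tau$, some local encoder has $\mathcal L(f)\le\mathcal L^*+\varepsilon+o(1)$.

**(ii) Weak augmentation.** Let $p<p^*$. For every $\varepsilon>0$ and all small enough $\tau$, some local encoder has
$$\mathcal L(f)\le\varepsilon+o(1)\qquad\text{and}\qquad\mathrm{Acc}(f)\le\max_a\pi_a+o(1).$$

The proof is in Appendices A.1–A.4. The theorem gives the proposal of Liu et al. an exact form: *useless near-optimal encoders exist precisely when positives can be told from negatives almost perfectly.* The transition is discontinuous, since the optimal loss is zero below $p^*$ and positive at $p^*$.

Literal overlap plays no role. At every dropout rate, the views of two given nodes have different degrees with probability tending to one. Nor does the guarantee come from gathering each class. Mapping each class to a point is strictly suboptimal (Appendix A.3). The loss forces an ordering instead: a node must be more similar to members of its own class than to members of other classes.

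### 2.3 Alignment and Class Separation

Theorem 2.4(ii) produces one bad near-minimizer at low temperature. Our next result concerns all near-minimizers at any temperature.

Let $\mu_a=\mathbb E[f(G^1,u)\mid G,\,y_u=a]$ be the class centre and $\mu=\mathbb E[f(G^1,u)\mid G]$ the overall centre. Put
$$\delta^2(f)=\mathbb E\|f(G^1,u)-f(G^2,u)\|^2,\qquad\mathrm{Sep}(f)=\mathbb E\|\mu_{y_u}-\mu\|^2 .$$

**Theorem 2.5 (Separation requires augmentation).** Under Assumption 2.1 there are $c,C>0$, depending only on $\tau,M,\pi$, such that every encoder with $\mathcal L(f)\le\inf_{f'}\mathcal L(f')+\varepsilon$ satisfies
$$\delta^2(f)+\mathrm{Sep}(f)^2\le C\big(\varepsilon+p\log(2/p)\big)+o(1),$$
$$\mathrm{Sep}(f)\ge c-\max(q,r)-C\varepsilon-o(1).$$

The proof is in Appendix A.5. As $p,\varepsilon\to0$, alignment becomes perfect and the class centres merge. The cross-entropy of the mean classifier built from these centres then tends to the chance value $\log K$.

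## 3 Choosing the Augmentation

The proofs for this section are in Appendix A.6.

### 3.1 Edge Dropout and Feature Masking

Otter (1948) proved that the number of unlabelled rooted trees on $k$ vertices is asymptotic to a constant times $k^{-3/2}\alpha^{-k}$, where $\alpha=0.3383\ldots$

**Proposition 3.1 (Location of the threshold).** Let $\Xi=\sum_a\prod_k(1+\sigma_{ak}^2)$. The set $\{p:W(p)<\infty\}$ is an interval $[p^*,1)$, and
$$0.338<\alpha\le(1-p^*)^2\,\Xi<1/e<0.368 .$$

So the single number $(1-p)^2\Xi$ decides the phase, outside a narrow window. The matrix $B$, the class proportions and $M$ do not enter. Feature masking lowers $\Xi$, but never below $K$. It therefore cannot replace edge dropout, which must exceed $1-1/\sqrt{eK}$.

Without features, $(1-p^*)^2$ is the radius of convergence of $t(z)=Kz\exp\sum_{j\ge1}t(z^j)/j$. Numerically:

| $K$ | 2 | 3 | 7 | 10 |
|---|---|---|---|---|
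| $p^*$ | 0.579 | 0.654 | 0.772 | 0.809 |

### 3.2 Denser Graphs

**Theorem 3.2 (Polynomial degree).** Let Assumption 2.1 hold, and let $n^\zeta\le d=o(n)$ for some $\zeta>0$. Then the conclusion of Theorem 2.4(ii), without the requirement of locality, holds for every $p\in(0,1)$.

### 3.3 Training on the Observed Graph

In practice $f$ is fitted to $G$ itself. Write $\mathcal L(f\mid G)$ and $\mathrm{Err}(f\mid G)$ for the values conditional on $G$.

**Corollary 3.3.** Fix a radius $R$ and $\zeta>0$. Let $\mathcal E_n$ be a deterministic family of at most $\exp(n^{1-\zeta})$ encoders of radius $R$. If $p\ge p^*$, then with probability $1-o(1)$ the bounds (2) hold for $\mathcal L(f\mid G)$ and $\mathrm{Err}(f\mid G)$, simultaneously for all $f\in\mathcal E_n$.

This covers a message-passing network of fixed depth with $n^{1-\zeta}$ bits of parameters, trained on $G$ by any algorithm.

## 4 Conclusion

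In sparse block models, the InfoNCE loss certifies downstream accuracy exactly when dropout is strong enough that tree counts no longer identify a node. The results concern the objective and do not say which near-minimizer an optimizer finds. Below $p^*$, success must come from the architecture, the temperature or the training procedure. We evaluate embeddings on augmented views and mask feature entries independently. Bounded degrees, and classes that are only partly recoverable, remain open.

## Appendix A. Theoretical Proofs

### A.1 Signed Subgraph Counts

A view consists of independent bits, one for each pair of nodes and one for each feature entry. Let $\chi_e$ and $\chi_{v,k}$ be these bits, standardized to mean 0 and variance 1. For a set $S$ of bits, let $\chi_S$ be the product. The $\chi_S$ form an orthonormal basis, and
$$\mathbb E\,\chi_S(G^1)\chi_{S'}(G^2)=\rho_S\mathbf 1\{S=S'\},\qquad0\le\rho_S\le\kappa^{|S|},\quad\kappa=\max(q,r)<1.\tag{3}$$
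A feature entry contributes the factor $\sigma_{ak}$ to $\rho_S$. A pair with edge probability $P$ in $G$ contributes $q(1-P)/(1-qP)=q-o(1)$.

**Patterns.** A *pattern* $H$ is a finite graph with at most one *root*, which is a specified node. Its other vertices are *free* and carry colours $(a,I)$. Isolated free vertices must have $I\ne\emptyset$. Patterns are taken up to isomorphism preserving the root and the colours. The *size* $|H|$ is the number of edges plus $\sum|I|$, and $|T|$ is defined in the same way for $T\in\mathcal T$.

Mapping the free vertices injectively to non-root nodes of the prescribed classes gives a set $S$ of bits, called a *copy* of $H$. With $N_H$ the number of copies, put
$$\psi_H=N_H^{-1/2}\sum_{S\text{ copy of }H}\chi_S .$$
Forbidding the free vertices to use a bounded set of nodes removes a fraction $O(1/n)$ of the copies. It therefore changes $\psi_H$ by $o(1)$ in $L^2$.

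A *piece* of $H$ is a connected component of its free vertices, together with its edges to the root. A *part* $A$ is a set of $v(A)$ free vertices and $e(A)$ edges that contains the free endpoints of its edges. Its weight is $\mathrm{wt}(A)=n^{v(A)}(d/n)^{e(A)}$. Call $H$ *admissible* if $\mathrm{wt}(A)\to\infty$ for every nonempty part $A$.

Let $\rho_H$ be $q^{e(H)}$ times the product of the weights of its colours. To each piece $C$ attach an independent pair $(\xi^1_C,\xi^2_C)$ of standard normals with correlation $\rho_C$. Pieces joined to different roots count as different. If $C$ occurs $k_C$ times in $H$, put
$$\mathrm{He}_H(\xi)=\prod_C\mathrm{He}_{k_C}(\xi_C)/\sqrt{k_C!},$$
where $\mathrm{He}_k$ is the monic Hermite polynomial.

**Lemma A.1.** Let $d\to\infty$ and $d=o(n)$. Fix finitely many nodes with given classes, and count only copies whose free vertices avoid them. Let $H_1,\dots,H_k$ be admissible patterns whose roots, if any, are among these nodes. For $t_i\in\{1,2\}$,
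$$\mathbb E\prod_i\psi_{H_i}(G^{t_i})\to\mathbb E\prod_i\mathrm{He}_{H_i}(\xi^{t_i}).$$

*Proof.* Expand over tuples of copies $(S_1,\dots,S_k)$, and group the tuples by their finitely many overlap types. Let $U$ be the union of their free vertices and edges. The expectation vanishes unless every element of $U$ is covered at least twice.

An edge covered $j\ge2$ times contributes $O((d/n)^{1-j/2})$, and feature factors are bounded. So one type contributes $O\big(\mathrm{wt}(U)\prod_i\mathrm{wt}(S_i)^{-1/2}\big)$.

Let $A_i=S_i\cap\bigcup_{j<i}S_j$ and $A_i'=S_i\cap\bigcup_{j>i}S_j$, regarded as parts. Adding the copies in either order gives
$$\mathrm{wt}(U)=\prod_i\frac{\mathrm{wt}(S_i)}{\mathrm{wt}(A_i)}=\prod_i\frac{\mathrm{wt}(S_i)}{\mathrm{wt}(A'_i)}.$$
Double covering gives $A_i\cup A'_i=S_i$, so $\mathrm{wt}(A_i)\mathrm{wt}(A_i')=\mathrm{wt}(S_i)\mathrm{wt}(A_i\cap A_i')$. The contribution is thus $O(\prod_i\mathrm{wt}(A_i\cap A'_i)^{-1/2})$. By admissibility it tends to zero unless every element is covered exactly twice.

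In that case, if a free vertex lies in $S_i$ and $S_j$, so do all edges at it. By connectivity, the pieces coincide in pairs taken from different copies. A pair contributes 0 unless its colours agree. If they agree, it contributes 1 within a view and $\rho_C+o(1)$ across views.

To count these tuples, let $n_H$ be the product of the class sizes over the free vertices of $H$. Then $\psi_H$ is $(1+o(1))(n_H|\mathrm{Aut}\,H|)^{-1/2}$ times a sum over injective maps, and $|\mathrm{Aut}\,H|=\prod_Ck_C!\,|\mathrm{Aut}\,C|^{k_C}$. A given pairing of isomorphic pieces is realized by $(1+o(1))\prod_{\text{pairs}}n_C|\mathrm{Aut}\,C|$ tuples of maps.

The limit is therefore $\prod_{i,C}k_C(H_i)!^{-1/2}$ times the sum, over pairings with no pair inside one $H_i$, of the product of covariances. This is the diagram formula for the right-hand side (Janson, 1997, Chapter 3). ∎

**The sparse case.** Now let $d=n^{o(1)}$. A piece with $e(C)>v(C)$ has $\mathrm{wt}(C)\to0$. A piece with $e(C)\le v(C)$ is either a tree joined to the root by one edge, or a tree or unicyclic graph not joined to the root. All its nonempty parts have weight at least $d$. So $H$ is admissible exactly when all its pieces have $e(C)\le v(C)$. Moreover,
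$$\|\psi_H\|_1\to0\quad\text{if $H$ is not admissible.}\tag{4}$$
To see this, take a piece $C$ with $e(C)>v(C)$. Write $\psi_H$ as $O(n^{-v(H)/2})\sum_S\chi_SY_S$, where $S$ runs over copies of $C$ and $Y_S$ sums the $\chi$'s of the copies of the remainder that avoid the free vertices of $S$. Then $Y_S$ is independent of $\chi_S$, with $\|Y_S\|_2=O(n^{(v(H)-v(C))/2})$ and $\mathbb E|\chi_S|=O((d/n)^{e(C)/2})$. Hence $\|\psi_H\|_1=O(\mathrm{wt}(C)^{1/2})$.

A tree $T\in\mathcal T$ with root colour $(a,I)$ gives two statistics.

- $Z_T(v)$ is $\psi_C$, where $C$ is $T$ joined to the node $v$ by an edge at the root of $T$.
- For $v\in V_a$, $\Psi_T(v)=\psi_H\prod_{k\in I}\chi_{v,k}$, where $H$ is $T$ with its root placed at $v$.

The summary of $v$ in a view is $O(v)=(y_v,x_v,(Z_T(v))_T)$. For any summary, define
$$h_T(O)=\mathbf 1\{y=a\}\prod_{k\in I}\chi_k(x)\prod_{T'}\mathrm{He}_{k_{T'}}(Z_{T'})/\sqrt{k_{T'}!}.$$
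Here $\chi_k(x)$ is the standardized feature, and $k_{T'}$ counts the subtrees $T'$ hanging from the root of $T$.

Lemma A.1 has three consequences. By the method of moments, summaries of distinct nodes, taken in either view, converge to independent Gaussian-model summaries with the given classes. The norm $\|\Psi_T\|_4$ is bounded. Finally, expanding squares gives
$$\|\Psi_T(v)-h_T(O(v))\|_2\to0,\qquad\|\psi_{H\sqcup J}-\psi_H\psi_J\|_1\to0,\tag{5}$$
where $H$ is a tree rooted at $v$ and $J$ is admissible and rootless.

### A.2 Reduction of Every Encoder to the Gaussian Model

Call a vector-valued function of a view *$U$-invariant* if it is unchanged by class-preserving permutations that fix the node set $U$ pointwise. Below, $J$ ranges over admissible rootless patterns, including the empty one.

**Lemma A.2.** Let $\Phi$ be $U$-invariant and $\Phi'$ be $U'$-invariant, with $|U|,|U'|$ bounded. Put $X=\mathbb E\langle\Phi(G^1),\Phi'(G^2)\rangle$ and fix $D\le D'$.

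(a) If $U\cap U'=\emptyset$, and both functions have $L^2$ norm at most 1 and bounded $L^4$ norm, then
$$\Big|X-\sum_{|J|\le D'}\rho_J\langle\mathbb E\Phi\psi_J,\mathbb E\Phi'\psi_J\rangle\Big|\le\kappa^{D'}+o(1).$$

(b) If $U\cap U'=\{u\}$ and $\|\Phi\|,\|\Phi'\|\le1$ pointwise, then, with $T$ ranging over trees of root class $y_u$,
$$\Big|X-\sum_{|T|\le D}\frac{\rho_T}q\sum_{|J|\le D'}\rho_J\langle\mathbb E\Phi\Psi_T(u)\psi_J,\mathbb E\Phi'\Psi_T(u)\psi_J\rangle\Big|\le\kappa^D+o(1).$$

*Proof.* By (3), $X=\sum_S\rho_S\langle\hat\Phi(S),\hat\Phi'(S)\rangle$, where $\hat\Phi(S)=\mathbb E\Phi\chi_S$. Classify the sets $S$ by type. In (a), the type is a rootless pattern. In (b), it is a pattern rooted at $u$ together with the feature entries at $u$; the admissible types are then exactly the pairs $(T,J)$.

By Cauchy–Schwarz, any collection of sets of size above $D$ contributes at most $\kappa^D$, and likewise for $D'$. It remains to treat the displayed types and finitely many inadmissible ones. All of these have bounded size.

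Let $z\in U'\setminus U$. The sum of $\|\hat\Phi(S)\|^2$ over sets of bounded size touching $z$ is the same for all nodes of that class outside $U$. Each set touches $O(1)$ nodes, so this sum is $O(1/n)$. The same holds for $\Phi'$ and $z\in U\setminus U'$. We may therefore discard all sets touching $U\triangle U'$.

On the remaining copies of one type, $\hat\Phi$, $\hat\Phi'$ and $\rho_S$ are constant. The type contributes $\rho_S\langle\mathbb E\Phi\psi,\mathbb E\Phi'\psi\rangle+o(1)$, where $\psi$ is its normalized count. For an inadmissible type, (4) gives
$$\|\mathbb E\Phi\psi\|\le\|\Phi\|_4\|\psi\|_{4/3}\le\|\Phi\|_4\|\psi\|_1^{1/2}\to0 .$$
For an admissible type in (b), (5) replaces $\psi$ by $\Psi_T(u)\psi_J$. No estimate depends on the dimension. ∎

Suppose $W(p)<\infty$. Mehler's formula states that $m_\rho(z,z')=\sum_k\rho^k\mathrm{He}_k(z)\mathrm{He}_k(z')/k!$. Also $\lambda_a=\prod_k(1+\sigma_{ak}\chi_k(x)\chi_k(x'))$. A tree is a root colour together with a multiset of trees, so
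$$\Lambda(O,O')=\frac1{\pi_y}\sum_T\frac{\rho_T}q\,h_T(O)h_T(O').\tag{6}$$
For an independent pair this series is orthogonal, and it converges in $L^2$ because $W(p)<\infty$. Let $\Lambda^{\mathcal F}$ be (1) with the product restricted to a finite set $\mathcal F\subset\mathcal T$. It is a sub-sum of (6), and a martingale as $\mathcal F\uparrow\mathcal T$. Hence $\Lambda^{\mathcal F}\to\Lambda$ in $L^2$ and almost surely.

Take any sequence of encoders. Let $O$ be the summary of $u$ in $G^1$, and $O_j$ that of $v_j$ in $G^2$. Let $P_n$ be the law of $(O,O_0,\dots,O_M,s_0,\dots,s_M)$. Let $Q_n$ be its law when $v_0$ is instead an independent uniform node. Both sequences are tight in the product topology, so we may pass to a subsequence with limits $P$ and $Q$. Under $Q$, the summaries are independent and the pairs $(O_j,s_j)$ are exchangeable given $O$.

**Lemma A.3.** If $W(p)<\infty$, then $dP/dQ=\Lambda(O,O_0)$.

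In words, the logits of an arbitrary encoder reveal nothing about which candidate is the positive beyond what the summaries reveal.

*Proof.* The logits are bounded. So it suffices to test against functions
$$\Theta=a(O)\,b(O_0,\dots,O_M)\prod_j(\tau s_j)^{k_j},$$
with $a,b$ continuous and bounded by 1. Such a function equals $\langle\Phi(G^1),\Phi'_{v_0}(G^2)\rangle$, where
$$\Phi=a\cdot f(\cdot,u)^{\otimes\sum k_j},\qquad\Phi'_{v_0}=b\cdot\bigotimes_jf(\cdot,v_j)^{\otimes k_j}.$$
These have norm at most 1. The first is $\{u\}$-invariant and the second is $\{v_0,\dots,v_M\}$-invariant.

Coincidences among independently drawn nodes have probability $o(1)$. Fix distinct $u,v,v_1,\dots,v_M$ with $y_v=y_u$, and apply Lemma A.2(b) to $\Phi$ and $\Phi'_u$. Exchanging $u$ and $v$ shows that
$$\mathbb E\,\Phi'_u\Psi_T(u)\psi_J=\mathbb E\,\Phi'_v\Psi_T(v)\psi_J .$$
The inner sum over $J$ is therefore the sum in Lemma A.2(a) for the functions $\Phi\Psi_T(u)$ and $\Phi'_v\Psi_T(v)$. Letting $n\to\infty$ and then $D'\to\infty$ gives
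$$\limsup_n\Big|\mathbb E\langle\Phi,\Phi_u'\rangle-\mathbb E\Big[\langle\Phi,\Phi'_v\rangle\sum_{|T|\le D}\frac{\rho_T}q\Psi_T(G^1,u)\Psi_T(G^2,v)\Big]\Big|\le\kappa^D .$$
Now average over the nodes. The condition $y_v=y_u$ produces the factor $\mathbf 1\{y_0=y\}/\pi_y$. The products $\Psi_T\Psi_T$ are bounded in $L^2$, so by (5) we may pass to the limit. Letting $D\to\infty$ in (6) gives $\mathbb E_P\Theta=\mathbb E_Q[\Theta\Lambda_0]$. ∎

### A.3 Proof of the Bounds (2)

It suffices to prove (2) in the limit, along an arbitrary sequence of encoders and a subsequence as above. Put
$$g_j=\frac{e^{s_j}}{\sum_ie^{s_i}}\sum_i\Lambda_i .$$
By Lemma A.3,
$$\varepsilon:=\lim\mathcal L(f)-\mathcal L^*=\mathbb E_Q[\Lambda_0\log(\Lambda_0/g_0)].$$
Since $\sum g_j=\sum\Lambda_j$, exchangeability gives $\mathbb E_Qg_0=\mathbb E_Q\Lambda_0$. The inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ then yields
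$$\varepsilon\ge\mathbb E_Q(\sqrt{\Lambda_j}-\sqrt{g_j})^2\ge0\qquad\text{for every }j.\tag{7}$$
This proves the first bound.

Let $E$ be the closed event $\{y_0=y\ne y_1,\ s_1\ge s_0\}$. A union bound over wrong classes and the portmanteau theorem give $\limsup\mathrm{Err}(f)\le Q(E)/\min_a\pi_a^2$. On $E$ we have $\Lambda_1=0$ and $g_1\ge g_0$, so
$$\sqrt{\Lambda_0}\le|\sqrt{\Lambda_0}-\sqrt{g_0}|+|\sqrt{\Lambda_1}-\sqrt{g_1}| .$$
By (7), $\mathbb E_Q[\Lambda_0\mathbf 1_E]\le4\varepsilon$.

Let $\Gamma$ be the product over $T$ in $\Lambda_0$, and let $\eta=\min_{a,x,x'}\lambda_a(x,x')>0$. On $E$ we have $\Lambda_0\ge\eta\Gamma$. With $t=\gamma/(1-\gamma)$, Hölder's inequality gives
$$Q(E)\le(4\varepsilon/\eta)^\gamma\,(\mathbb E_Q\Gamma^{-t})^{1-\gamma}.$$
Integrating in the coordinates $(z\pm z')/\sqrt2$ gives
$$\mathbb E\,m_\rho^{-t}=(1-\rho^2)^{(1+t)/2}\big(1-(1+t)^2\rho^2\big)^{-1/2}.$$
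Because $\gamma<p$, we have $(1+t)\rho_T\le q/(1-\gamma)<1$. So the factor for $T$ is $1+O(\rho_T^2)$, uniformly in $T$. Fatou's lemma and $W(p)<\infty$ give $\mathbb E_Q\Gamma^{-t}<\infty$. This proves the second bound.

It also shows that $\Gamma>0$ almost surely. Hence $\Lambda_0\Lambda_1>0$ with positive probability, and $\mathcal L^*>0$. ∎

If an encoder maps each class to a point, then $g_0=g_1$ whenever $y_0=y_1$. In that case (7) gives $4\varepsilon\ge\mathbb E_Q[(\sqrt{\Lambda_0}-\sqrt{\Lambda_1})^2\mathbf 1\{y_0=y_1\}]>0$, as claimed in Section 2.2.

### A.4 The Encoders of Theorem 2.4

**Lemma A.4.** Let Assumption 2.1 hold, and let $p\in(0,1)$ be arbitrary. For finite $\mathcal F\subset\mathcal T$ there is a local statistic $\tilde O(v)=(\hat y_v,x_v,(\tilde Z_T(v))_{T\in\mathcal F})$, computed without labels, with the following property. For finitely many independent uniform nodes, the pairs $(\tilde O(G^1,v),\tilde O(G^2,v))$ converge in law to independent positive pairs, restricted to $\mathcal F$.

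*Proof.* Enlarge $\mathcal F$ so that it contains the subtrees hanging from the roots of its members. Balls of fixed radius in $G$ have $n^{o(1)}$ nodes with high probability. Breadth-first exploration therefore couples them, with probability $1-o(1)$, to independent Galton–Watson trees. In these trees a class-$a$ vertex has $\mathrm{Poisson}(dB_{ab}|V_b|/n)$ children of class $b$.

First suppose the classes are known. Let $v$ have class $a$, let $T$ have root class $b$, and put $\nu=qdB_{ab}|V_b|/n$. In each view define recursively
$$\tilde Z_T(v)=\nu^{-1/2}\Big(\sum_wh_T(\tilde O(w))-\nu\bar h_T\Big).$$
The sum is over the class-$b$ children whose edge survives in that view. Each $\tilde O(w)$ is computed from the subtree below $w$, and the constant $\bar h_T$ is the mean of one summand.

Given the class of $v$, these variables form a centred compound Poisson vector that is independent of the features of $v$. Coordinates with different root classes are independent. We show by induction on the height of the trees that all joint moments converge to those of a positive pair.

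By the induction hypothesis, the moments of the summands converge. A joint cumulant of order $k\ge3$ is then $O(\nu^{1-k/2})\to0$. Within a view, the covariance is $\mathbb E h_Th_{T'}\to\mathbf 1\{T=T'\}$. Across views it is $q\,\mathbb E h_T(\tilde O^1)h_{T'}(\tilde O^2)\to\rho_T\mathbf 1\{T=T'\}$. This completes the induction.

Finally, let $\hat y_w$ be the class whose vector in Assumption 2.1 is nearest to $(qd)^{-1}\sum_{w'\sim w}(1,x_{w'}/r)$, computed in the view. By Chernoff's bound it is wrong with probability $e^{-\Omega(d)}$. The expected number of errors within any fixed depth is $d^{O(1)}e^{-\Omega(d)}\to0$. So we may use $\hat y$ in place of $y$. If the ball is not a tree, set $\tilde Z=0$. ∎

The encoders below are almost everywhere continuous functions of $\tilde O$. By Lemma A.4, their loss converges to its value in the Gaussian model.

It also suffices to construct them at one temperature $\tau_0$. For $\tau<\tau_0$, the encoder $(\sqrt{\tau/\tau_0}\,f,\sqrt{1-\tau/\tau_0})$ only shifts all logits by a constant.

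**Attaining $\mathcal L^*$.** With logits $\log\Lambda_j^{\mathcal F}$, the loss in the Gaussian model is
$$\frac1{M+1}\,\mathbb E\sum_j\Lambda_j^{\mathcal F}\log\frac{\sum_i\Lambda_i^{\mathcal F}}{\Lambda^{\mathcal F}_j},$$
where the expectation is over independent summaries. The integrand is continuous in the $\Lambda^{\mathcal F}_j$ and lies between 0 and $\log(M+1)\sum_j\Lambda_j^{\mathcal F}$. So this loss tends to $\mathcal L^*$ as $\mathcal F\uparrow\mathcal T$. Fix a large $\mathcal F$.

For $y=y'$ we can write
$$\log\Lambda^{\mathcal F}(O,O')=\langle\varphi(O),\varphi(O')\rangle+b(O)+b(O'),$$
with $\varphi$ and $b$ polynomial in $Z$. Indeed, the coefficient of $zz'$ in $\log m_\rho$ is positive. The coefficient of $x_kx_k'$ in $\log\lambda_y$ is the log odds ratio of two positively correlated bits, so it is positive too. We now make four changes, each at arbitrarily small cost in loss.

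1. Use the displayed expression for all pairs, minus $N\mathbf 1\{y\ne y'\}$ with $N$ large. The cost vanishes by dominated convergence.
2. Clip each $Z_T$ to a large interval, so that $\varphi$ and $b$ are bounded. Dominated convergence applies again.
3. Put $w(O)=(\varphi,\sqrt Ne_y,c+b/c)$ with $c$ large, where $e_y$ is a standard basis vector. Then $\langle w(O),w(O')\rangle$ equals the previous logit plus the constant $N+c^2$, up to $O(c^{-2})$.
4. Put $A=\sup\|w\|$, and let $\omega$ be the vector of signs of $k$ further coordinates $Z_T$. Set
$$f=A^{-1}\big(w,\sqrt{A^2-\|w\|^2}\,e_\omega\big),\qquad\tau_0=A^{-2}.$$
This is a unit vector. Its logits are bounded by $A^2$, and they equal $\langle w,w'\rangle$ unless two sign vectors agree. For each candidate this has probability at most $((1+q)/2)^k$, so we take $k$ large.

Evaluating $f$ on $\tilde O$ completes part (i). ∎

**Proof of part (ii).** The signs of two normals with correlation $\rho_T$ have correlation $c_T=\frac2\pi\arcsin\rho_T\ge\frac2\pi\rho_T$. Since $W(p)=\infty$, we can make $A=\sum_{T\in\mathcal F}c_T^2$ as large as we like. Take
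$$\tau_0=\Big(\sum_{T\in\mathcal F}c_T\Big)^{-1},\qquad f=\big(\sqrt{\tau_0c_T}\,\operatorname{sgn}\tilde Z_T\big)_{T\in\mathcal F},$$
with $\operatorname{sgn}0=1$. In the limit, $s_j=\sum_Tc_T\epsilon_{T,j}$ with independent signs $\epsilon_{T,j}$. Their mean is $c_T$ for $j=0$ and zero otherwise. The inequality $\log(1+\sum x_j)\le\sum\sqrt{x_j}$ and Hoeffding's lemma give
$$\lim\mathcal L(f)\le M\,\mathbb Ee^{(s_1-s_0)/2}\le M\prod_Te^{c_T^2/8}\,e^{-c_T^2/2+c_T^2/8}=Me^{-A/4}.$$
Apply Lemma A.4 to two nodes and use Chebyshev's inequality. The fraction of nodes with class $a$ and a given embedding then tends in probability to $\pi_a2^{-|\mathcal F|}$. Hence $\mathrm{Acc}(f)\to\max_a\pi_a$. ∎

### A.5 Proof of Theorem 2.5

Consider $\ell(s)=\log(1+\sum_{j\ge1}e^{s_j-s_0})$ on the cube $[-1/\tau,1/\tau]^{M+1}$. Its derivative in $s_0$ is negative and bounded away from zero. For $s_0=1/\tau$ it is smooth and strongly convex in the other variables. So, with $\ell_0=\ell(1/\tau,0,\dots,0)$ and some $\vartheta>0$,
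$$\ell(s)-\ell_0-\vartheta\sum_{j\ge1}s_j\asymp(1/\tau-s_0)+\sum_{j\ge1}s_j^2,\tag{8}$$
with constants depending on $\tau$ and $M$.

We have $\mathbb E(1-\tau s_0)=\delta^2/2$. The views are independent given $G$, so $\tau\mathbb Es_1=\mathbb E\|\mu\|^2\ge0$. Conditioning on $y_u=y_{v_1}=a$ gives
$$\tau^2\mathbb Es_1^2\ge\sum_a\Big(\frac{|V_a|}n\mathbb E\|\mu_a\|^2\Big)^2\ge\frac{\mathrm{Sep}^2}K.$$
Hence $\mathcal L(f)\ge\ell_0+c\,(\delta^2+\mathrm{Sep}^2)$ for every encoder.

For comparison, let $\mathcal F$ consist of the $N=2^k$ paths on $k$ vertices, rooted at an end and coloured with $(1,\emptyset)$ and $(2,\emptyset)$. Each has $\rho_T=\rho=q^k$. Take $f'=\tilde Z/\|\tilde Z\|$. In the limit, $\mathbb Es_1=0$ and $\tau^2\mathbb Es_1^2=1/N$. For $k\ge2$,
$$\delta^2(f')\le4\,\mathbb E\frac{\|Z-Z'\|^2}{\|Z\|^2}=4\Big((1-\rho)^2+(1-\rho^2)\frac N{N-2}\Big)\le20kp .$$
With $k=\lceil\log_2(4/p)\rceil$, (8) gives $\inf\mathcal L\le\ell_0+Cp\log(2/p)+o(1)$. The first claim follows.

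For the second claim, (3) gives $\mathbb E[\tau s_0\mid y_u=a]\le\|\mathbb E\mu_a\|^2+\kappa$. Hence $\tau\mathbb E(s_0-s_1)\le\mathrm{Sep}+\kappa$. By convexity of $\ell$,
$$\mathcal L(f)\ge\log(M+1)-(\mathrm{Sep}+\kappa)/\tau .$$
The encoder $e_{\hat y_v}$ has limiting loss $\log(M+1)-c'$, where $c'=c'(\tau,M,\pi)>0$. Comparing the two values proves the claim. ∎

### A.6 Proofs for Section 3

**Proposition 3.1.** Put $\theta=q^2\Xi=\sum_{\text{colours }c}(q\sigma_c)^2$. The colourings of one uncoloured tree on $k$ vertices contribute at most $\theta^k$ to $W$. So Otter's theorem gives $W<\infty$ whenever $\theta\le\alpha$.

Let $W_h$ be the sum over the set $\mathcal T_h$ of trees with at most $h$ levels, so that $W_0=0$. Decomposing a tree at its root gives
$$W_{h+1}=\theta\prod_{T\in\mathcal T_h}(1-\rho_T^2)^{-1}.$$
Suppose $W<\infty$, and put $\theta'=\theta\exp\sum_T(-\log(1-\rho_T^2)-\rho_T^2)>\theta$. Then $W=\theta'e^W$, so $\theta<\theta'\le1/e$. Also $W_{h+1}\le\theta'e^{W_h}\le e^{W_h-1}$, so $W\le1$ by induction.

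Thus $W$ is either infinite or at most 1. It increases with $q$, so monotone convergence shows that it is finite at the endpoint $p^*$. Since $\Xi\ge2$, we get $p^*>1/2$. ∎

**Theorem 3.2.** Fix an integer $l\ge2$ with $l>1/\zeta$. For a permutation $\omega$ of $[k]$, take the path $v,a_1,\dots,a_k,b_1,\dots,b_k$ rooted at $v$, and add the chords $a_ib_{\omega(i)}$. Subdivide every edge into $l$ edges. Colour the interior vertices of the chords $(2,\emptyset)$ and the other free vertices $(1,\emptyset)$. This gives $k!$ non-isomorphic pieces, each with $\rho_C=q^{3kl}$.

A part that contains $j$ edges of one subdivided edge contains at least $\min(j,l-1)$ of its interior vertices. So $e(A)\le\frac l{l-1}v(A)$ for every part. For nonempty $A$ it follows that $\mathrm{wt}(A)\ge n^{v(A)-(1-\zeta)e(A)}\to\infty$.

The pieces are therefore admissible. By Lemma A.1, their counts converge to independent Gaussian pairs, independently across nodes and with a law that does not depend on the class of the root. Since $ne^{-\Omega(d)}\to0$, all estimates $\hat y_w$ are correct with high probability, so the counts can be computed without labels.

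Finally, $\sum_C\rho_C^2=k!\,q^{6kl}\to\infty$ as $k\to\infty$. The proof of Theorem 2.4(ii) now applies with these counts in place of $\tilde Z_T$. ∎

**Corollary 3.3.** Both $\mathcal L(f\mid G)$ and $\mathrm{Err}(f\mid G)$ are averages of a bounded function of the radius-$R$ balls in $G$ around boundedly many sampled nodes. Put $\Delta=d\log n$. Replace the function by zero whenever one of these balls contains a vertex of degree above $\Delta$. With probability $1-o(1)$ the graph has no such vertex, and then nothing changes for any $f$.

After this truncation, flipping one edge or feature entry matters only for samples that include one of $O(\Delta^R)$ nodes. So it changes the average by at most $c_n=O(\Delta^R/n)$. Expose the bits of $G$ one at a time. The resulting martingale has increments at most $c_n$ and total conditional variance at most $V_n=O(c_n^2nd)=n^{-1+o(1)}$.

By the inequality of Freedman (1975), a deviation of fixed size $t$ has probability at most
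$$2\exp\Big(-\frac{t^2}{2(V_n+c_nt)}\Big)=\exp(-n^{1-o(1)}).$$
A union bound shows that the conditional and unconditional values agree up to $o(1)$, uniformly over $\mathcal E_n$. Now apply (2), which is uniform in $f$. ∎

## Appendix B. Related Work

**Contrastive learning theory.** That the optimal InfoNCE logit is a log density ratio goes back to van den Oord et al. (2018). Tosh et al. (2021) use such a ratio for downstream prediction. Tian et al. (2020) argue that views should share little besides the label, and Robinson et al. (2021) show that minimizers can suppress features when instances are easy to distinguish. Theorem 2.4 determines when such shortcuts exist in a graph model, and proves that there are none otherwise.

**Graph contrastive learning.** Trivedi et al. (2022) express the bound of HaoChen et al. (2021) through graph edit distance. Wu, Zhang and Lou show that freely chosen embeddings minimize the loss at a perfectly aligned simplex that ignores the graph. The first bound of Theorem 2.5 is a quantitative counterpart for encoders that see only a view. We know of no earlier sharp threshold in the dropout rate for downstream classification.

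**Graph matching.** Signed tree counts and Otter's threshold were introduced for correlation testing by Mao et al. (2024). Ganassali et al. (2022) obtained the threshold for pairs of Galton–Watson trees, using a tree-indexed expansion of the likelihood ratio and a Gaussian limit. Formula (6) and Lemma A.4 are coloured versions of their ideas. Chen et al. (2025) showed that community labels enlarge the useful family of trees and move the threshold. The use of superexponentially many subgraphs at polynomial degree is due to Barak et al. (2019).

Lemma A.1 is a rooted, two-view form of the limit theory of Janson (1994). The truncation by degree in Lemma A.2 is the noise-sensitivity principle of Benjamini et al. (1999). The lower bounds of Ganassali et al. and of Ding et al. (2023) concern tests on trees and low-degree polynomials, respectively. The step that is new here is Lemma A.3, which identifies the limiting likelihood ratio jointly with the logits of an arbitrary equivariant encoder.
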